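# Trading Domains for Computation under Latent Label Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

If two domains already identify $k$ well-separated classes, what does a learner gain from more? We show that under Latent Label Shift, additional domains save computation, and we determine the best possible rate. We consider $r$ unlabeled domains and $k$ classes, each linearly separable from the rest with inverse-polynomial margin. For *every* choice of label marginals with balanced pooled classes, statistical query algorithms need $k^{\Omega(k/r)}$ resources to discover the classes, even when told the marginals. A simple algorithm attains $k^{O(k/r)}$ when each domain contains $O(k/r)$ classes. Sparse Dirichlet marginals attain the same exponent up to logarithmic factors. Marginals drawn uniformly from the simplex can be far worse: for $k^{2/3}\le r\le k/\log k$, they require $\exp(\Omega((k/r)^2))$ resources.

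## 1 Introduction

In Latent Label Shift (LLS), introduced by Roberts, Mani, Garg and Lipton [1], a learner sees unlabeled data from $r$ domains. The domains share the class conditionals $p(x|y)$ and differ in their label marginals $p_d(y)$. Roberts et al. identify the $k$ classes from anchor regions, given $r\ge k$ domains of full rank and an oracle for the domain discriminator $q(d|x)$.

When classes do not overlap, so many domains seem unnecessary. Suppose that we survey just two sites, and that each species has its own ratio of abundance between them. Then the level sets of the discriminator are exactly the species. But the discriminator must be learned. We ask how the cost of learning it depends on the number of domains and on their label marginals.

First, we prove a limit that no label marginals can avoid. For any marginals with balanced pooled classes, there are linearly separable classes whose discovery costs $k^{\Omega(k/r)}$ in the statistical query (SQ) model. With class labels, the same problems take polynomial time.

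Next, we show that this exponent is attained when each domain contains few classes. The optimal cost is therefore $k^{\Theta(k/r)}$, which is polynomial exactly when $r=\Omega(k)$.

Finally, we study the marginals $p_d\sim\mathrm{Dir}(\frac{\alpha}{k}\mathbf 1_k)$ of [1], where $\alpha$ serves as an empirical difficulty setting. We prove that $\alpha$ changes the complexity. With $r=k^{2/3}$ domains, for example, the cost is $\exp(\tilde\Theta(k^{1/3}))$ for suitably small $\alpha$ and $\exp(\Omega(k^{2/3}))$ for $\alpha=k$. The classes are identifiable in both cases.

Our main contributions are the two lower bounds. The algorithm combines standard tools.

## 2 Related Work

**Class discovery from several mixtures.** Identification under full rank is studied in [1, 2], and recently through posterior simplex geometry [3, 4]. Lee, Gilad-Bachrach and Caruana [5] recover disjoint clusters from two samples, given a classification oracle. We bound the cost of doing without an oracle.

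**Hardness of noisy classification.** A domain index is a noisy class label. The closest work is by Diakonikolas, Ma, Ren and Tzamos [6]. They prove superpolynomial SQ lower bounds for multiclass linear classifiers under selected noise matrices, in which one row is a convex combination of the others. Lower bounds for intersections of halfspaces [7, 8] concern a fixed binary labeling. **Key differences:** Theorem 1 accepts any prescribed balanced marginals, and its exponent is optimal. Theorem 3 concerns uniformly random marginals.

**Techniques.** We follow the moment-matching approach to SQ lower bounds [9, 10] and hide the relevant bits with Sherstov's pattern construction [11]. Lemma 2 is a version of a result of Boppana, Håstad, Lee and Viola [12]. Our use of the colorful Carathéodory theorem [13] adapts Sarkaria's proof of Tverberg's theorem [14]. The algorithm is the multicalibration loop of [15], analyzed through weak learning on level sets as in [16].

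## 3 Latent Label Shift Setup

**Notation.** We call the $k\times r$ matrix $\mathbf Q_{Y|D}=(p_d(y))$ the *design*, and assume $2\le r\le k$. The pooled distribution is $q(x,y,d)=p(x|y)p_d(y)/r$, with every $q(y)>0$. The learner observes only $(X,D)$. The *signature* of class $y$ is $v_y=(q(d|y))_{d\in[r]}$. Classification error is measured after the best permutation of labels, under $q$ unless stated otherwise.

**Additional assumptions.** Fix a size parameter $N\ge\max(k,200)$.

- **B.1** Inputs lie in the unit ball of a Euclidean space of dimension at most $N$. For each $y$ there is $w_y$ with $\|w_y\|\le1$ such that $w_y\cdot X\ge1/N$ on class $y$ and $w_y\cdot X\le-1/N$ on all other classes.
- **B.2** For $y\ne y'$, we have $\|v_y-v_{y'}\|_1\ge1/N$.

Under B.1 every input is an anchor, so the discriminator $f(x)=q(\cdot|x)$ satisfies $f(X)=v_Y$. Assumption B.2 replaces the rank condition of [1] and can hold with two domains. The *width* of a design is
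$$\max_d\ |\{y: v_y(d)>N^{-10}\}|.$$

An SQ algorithm [9] submits functions $\phi(x,d)\in[-1,1]$ and receives $\mathbb E\,\phi(X,D)$ up to an adversarial error $\tau$.

**Definition 1 (Cost).** Consider SQ algorithms that are given the design and make at most $T$ queries of tolerance $\tau$. Require that, for all class conditionals satisfying B.1, they reach error at most $\epsilon$ with probability at least $2/3$. Then $\mathrm{cost}_N(\mathbf Q_{Y|D},\epsilon)$ is the infimum of $T/\tau$ over these algorithms.

**Additional notation for the lower bounds.** For $\zeta\in\{\pm1\}^M$, let $\chi_A(\zeta)=\prod_{i\in A}\zeta_i$, and let the *count* $W(\zeta)$ be the number of negative entries. We lift a measure on counts to the cube by spreading it uniformly over each slice $\{W=w\}$.

The average of $\chi_A$ on that slice is the Krawtchouk polynomial $K_{|A|}(w)$. It has degree $|A|$ and, for $A\neq\emptyset$, mean zero under $\mathrm{Bin}=\mathrm{Binomial}(M,1/2)$. We write $\mu\equiv_m\mu'$ when two signed measures agree on all polynomials of degree at most $m$. The mass of a nonnegative measure $\mu$ is $|\mu|$.

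## 4 Theoretical Analysis

Throughout, $C_0$ and $C$ are sufficiently large absolute constants.

**The optimal tradeoff.** We begin with a bound for arbitrary designs.

**Theorem 1.** *Let $N=k^{C_0}$ and let $m\ge4$ be an integer. Every design with $\max_yq(y)\le1/(4rm)$ satisfies*
$$\mathrm{cost}_N(\mathbf Q_{Y|D},1/6)\ge k^m/2.$$

**Theorem 2.** *Assume B.1, B.2 and width at most $s$. Given only $N$ and $s$, the algorithm of Section 5 makes $N^{O(s)}$ queries of tolerance $N^{-O(s)}$. With probability at least $1-5/N$, it has error at most $1/N$ in every domain and estimates every $p_d(y)$ to within $1/N$, up to one permutation of labels. It can be implemented with $N^{O(s)}$ samples and arithmetic operations.*

For a suitable design, the two exponents agree.

**Corollary 1.** *Let $N=k^{C_0}$. Every design with $\max_y q(y)=O(1/k)$ has cost $k^{\Omega(k/r)}$ at error $1/6$, once $k/r$ exceeds a constant. For all $k$ and $r$, some such design has cost $k^{O(k/r)}$ at error $1/N$.*

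**Dirichlet designs.** Now draw the marginals independently from $\mathrm{Dir}(\frac\alpha k\mathbf 1_k)$.

**Corollary 2.** *Let $N=k^{C_0}$, $r\le k/32$ and $C(k/r)\log k\le\alpha\le k$. With probability $1-O(1/k)$, B.2 holds and, for all $\epsilon\in[1/N,1/6]$,*
$$k^{\Omega(k/r)}\le\mathrm{cost}_N(\mathbf Q_{Y|D},\epsilon)\le k^{O(\alpha\log k)}.$$

At the smallest permitted $\alpha$, the cost is $\exp(\tilde\Theta(k/r))$. At the largest, the exponent can be quadratic in $k/r$.

**Theorem 3.** *Let $N=k^{C_0}$, $r\le k/\log k$ and $\alpha=k$. With probability $1-o(1)$ as $k\to\infty$,*
$$\mathrm{cost}_N(\mathbf Q_{Y|D},1/4000)\ge\exp\Big(\Omega\big(\min\{(k/r)^2,\ k^{2/3}\}\big)\Big).$$

Both lower bounds use the following lemmas, proved in Appendix A. The first turns vanishing moments into hardness. Its *cells* are visible regions of the input space.

**Lemma 1.** *Let $k\ge6$ and $B\le k^{O(1)}$. For each of at most $k$ cells $c$ and each class $y$, let $\mu_{c,y}$ be a nonnegative measure on $\{\pm1\}^B$. Suppose that:*

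1. *$\sum_c|\mu_{c,y}|\le q(y)$ for every $y$.*
2. *For every $c,y$, some polynomial $t_{c,y}$ of degree at most two, with coefficients bounded by $k^{O(1)}$, is at least $1/2$ on the support of $\mu_{c,y}$ and at most $-1/2$ on the support of each $\mu_{c,y'}$ with $y'\ne y$.*
3. *$\sum_{c,d}\big|\sum_yv_y(d)\int\chi_A\,d\mu_{c,y}\big|\le\Delta$ whenever $1\le|A|\le m$.*

*Put $\Gamma=\sum_c\big(\sum_y|\mu_{c,y}|-\max_y|\mu_{c,y}|\big)$. Then, for $N$ a sufficiently large constant power of $k$,*
$$\mathrm{cost}_N(\mathbf Q_{Y|D},\Gamma-1/k)\ge\frac1{2(\Delta+k^{-m})}.$$

The second lemma says that low moments cannot detect the residue of a count.

**Lemma 2.** *Let $L\ge2$, $m\ge1$ and $M\ge L^2m\log(4M)$. Every residue class modulo $L$ in $\{0,\dots,M\}$ supports a probability measure $\lambda\equiv_m\mathrm{Bin}$ satisfying $\frac23L\,\mathrm{Bin}\le\lambda\le\frac43L\,\mathrm{Bin}$ on that class.*

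The central atom of this measure can be imitated using only slightly negative weights. In the next lemma we use centered counts $z=W-M/2$.

**Lemma 3.** *In Lemma 2, suppose that $M$ is even and $\log(4M)\ge8$, and take the residue class of $z=0$. Write $\lambda=\beta\delta_0+(1-\beta)\nu$, with $\nu(0)=0$. Then*
$$\frac{L}{3\sqrt M}\le\beta\le\frac{2L}{\sqrt M}.$$
*For every $\eta\ge12\sqrt M/L^2$, some nonnegative measure $\sigma$ on the nonzero centered counts satisfies $\delta_0\equiv_m\sigma-\eta\nu$.*

The last lemma concerns dense designs. Almost every sufficiently large set of classes can be weighted to produce the same distribution over domains.

**Lemma 4.** *Let $E_1,\dots,E_k\in\mathbb R^r$ have independent standard exponential entries. Let $Z\subseteq[k]$ contain each class independently with probability $\beta$, where $\beta k\ge C\max(r,k^{2/3})$. Call $Z$ good if there are weights $a_y(Z)\in[k^{-4},600]$ with*
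$$\sum_{y\in Z}a_y(Z)E_y=\beta k\,\mathbf 1_r.$$
*For large $k$, with probability $1-e^{-\Omega(\beta k)}$ over $E$, we have $\Pr_Z(Z\text{ is not good})\le e^{-\Omega(\beta k)}$.*

*Proof sketch of Theorems 1 and 3 (full proofs in Appendix B).* For Theorem 1, all classes share one hidden count, and each owns a residue modulo $k$. Among any $rm+1$ classes, we can select one count per class and choose weights that cancel $m$ moments in every domain. Repeating this in new cells hides most of the mass.

For Theorem 3, each class has its own count. A random set $Z$ of counts lies at zero, and we label the input with a class from $Z$. By Lemma 4, this can be done so that the domain reveals almost nothing about $Z$. Lemma 3 then moves the other counts in $Z$ away from zero, which separates the classes. Since $\beta$ is about $m^{-1/2}$ and we need $\beta k\gtrsim r$, the hidden degree is about $(k/r)^2$.

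## 5 Calibrate–Project–Group Framework

The algorithm refines the discriminator within its own level sets. Put
$$\eta=N^{-10},\quad\rho=\eta N^{-s},\quad\tau=\rho^2N^{-s}/6,\quad\theta=N^{-5},\quad\epsilon_0=8N^{-4}.$$

**Calibrate.** For each domain $d$, start with $g_d\equiv0$. A *test* is a function $\phi(x)=\mathbb I[g_d(x)\in I]\,P(x)$, where $I$ is a bin $[j\rho,(j+1)\rho)$ and $P$ is a monomial of degree at most $s$. For every test, query
$$\mathbb E\big[\phi(X)(\mathbb I[D=d]-g_d(X))\big]$$
with tolerance $\tau$. If some answer exceeds $2\tau$ in absolute value, add $\pm\tau\phi$ to $g_d$, using the sign of that answer. Clip to $[0,1]$ and repeat. Otherwise stop.

**Project.** Draw $\omega$ uniformly from $[-1,1]^r$. Query the histogram of $\omega\cdot g(X)$, with bins of width $\theta$ and tolerance $\epsilon_0$. Keep the bins whose answers exceed $2\epsilon_0$.

**Group.** Join kept bins whose centers are within $2\theta$. Label each input by the group of its bin, arbitrarily if that bin was discarded. Estimate $p_d(y)$ by the frequency of each label in domain $d$.

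## 6 Conclusion

For separated classes, two suitable domains settle identifiability, while further domains reduce the cost of learning. With the best balanced design, the exponent of that cost is the number of classes per domain. Sparse random marginals nearly attain this limit, and uniformly random marginals miss it over a wide range of $r$.

### 6.1 Future Work and Limitations

**Assumptions.** The lower bounds concern SQ algorithms, and the hard class conditionals are chosen after the design. They do not explain the experiments of [1], which fix the images first and use $r\ge k$. The upper bound requires separation of each class from all the others.

**Theory.** The exact exponent for dense designs remains open. At $\alpha=k$, our bounds on the logarithm of the cost are $\Omega(\min\{(k/r)^2,k^{2/3}\})$ and $\tilde O(k)$.

# Supplementary Material

## A Proofs of Lemmas

**Proof of Lemma 1.** Place the unused mass of each class in an additional cell of its own, with uniform bits. In these cells take $t_{c,y}=\pm1/2$.

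*Instances.* Let $n=(2Bk^3)^2$ and choose a secret $J\in[n]^B$. Draw $(c,Y,\zeta)$ from the measures $\mu_{c,y}$, and then draw $D\sim v_Y$. Form $\xi\in\{\pm1\}^{B\times n}$ by setting $\xi_{i,J_i}=\zeta_i$ and making all other bits independent and uniform. The input is the unit vector
$$X=e_c\otimes(1,\xi)\otimes(1,\xi)/(1+Bn).$$
This is an LLS instance with the prescribed design. For each $y$, the map $(c,\xi)\mapsto t_{c,y}(\zeta)$ is linear in $X$, with norm $k^{O(1)}$. Hence B.1 holds.

Define a reference distribution with the same law of $(c,Y,D)$, but with $\xi$ independent and uniform.

*Queries.* For $\phi(\xi)\in[-1,1]$, its integral over cell $c$ and class $y$ is
$$\sum_{A\subseteq[B]}\hat\phi(J_A)\int\chi_A\,d\mu_{c,y},\qquad J_A=\{(i,J_i):i\in A\}.$$
The term $A=\emptyset$ is the reference value. For uniform $J$, Parseval's identity gives $\mathbb E_J|\hat\phi(J_A)|\le n^{-|A|/2}$. Also, for $j\ge1$,
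$$\sum_{|A|\ge j}n^{-|A|/2}\le\sum_{i\ge j}(2k^3)^{-i}\le k^{-3j}.\tag{1}$$
Apply this to a query, separately for each $(c,d)$. The sum in condition 3 is at most $\Delta$ for $1\le|A|\le m$, and at most $1$ for every $A$. So the query's expected absolute deviation from its reference value is at most $\Delta+k^{-m}$.

Let the oracle return the reference value whenever that is valid. Fix the algorithm's coins and run it on reference answers, obtaining a classifier $\hat y$. By Markov's inequality, this is the actual run except with probability $T(\Delta+k^{-m})/\tau$ over $J$.

*Output.* Under the reference distribution, $\hat y(X)$ and $Y$ are independent given the cell. Every relabeling of $\hat y$ therefore has error at least $\Gamma$.

Apply (1) to the $k$ indicators of the values of $\hat y$. The law of $(c,Y,\hat y)$ has expected $\ell_1$ distance at most $k^{-2}$ from its reference law. Except with probability $1/k$, every relabeling thus has error greater than $\Gamma-1/k$. Success requires
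$$T(\Delta+k^{-m})/\tau+1/k\ge2/3.\qquad∎$$

This hardness is computational. The family has only $n^B$ members, so under B.2, least squares over their discriminators finds the classes from polynomially many samples.

**Proof of Lemma 2.** Let $h=L\,\mathbb I[W\equiv a \pmod L]$. Expanding $h$ in $L$-th roots of unity gives, for uniform bits and $|A|\le2m$,
$$\big|\mathbb E[h\chi_A]-\mathbb I[A=\emptyset]\big|\le L\cos(\pi/L)^{M-2m}\le Le^{-2M/L^2}.$$
Consider the matrix $G_{A,A'}=\mathbb E[h\chi_A\chi_{A'}]$, indexed by sets of size at most $m$. Its distance from the identity in the $\ell_1$ operator norm is at most
$$(M+1)^mL(4M)^{-2m}\le1/4.$$
So $Gu=e_\emptyset$ has a solution with $\|u-e_\emptyset\|_1\le1/3$. The function $h\sum_Au_A\chi_A$ lies between $\frac23h$ and $\frac43h$. It has mean one, and its Fourier coefficients of degrees $1,\dots,m$ vanish. Let $\lambda$ be the law of $W$ under this density. ∎

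**Proof of Lemma 3.** The central binomial probability lies between $1/(2\sqrt M)$ and $1/\sqrt M$, which bounds $\beta$. For $0\le t\le M/4$,
$$\binom M{M/2+t}\Big/\binom M{M/2}\ge(1-2t/M)^t\ge e^{-4t^2/M}.$$
Since $M\ge8L^2m$, we obtain
$$\nu(jL)\ge\frac L{3\sqrt M}\,e^{-j^2/(2m)}\qquad(1\le|j|\le m).\tag{2}$$

Lagrange interpolation at the nodes $jL$, $|j|\le m$, gives $\delta_1\equiv_m\sum_j\ell_j\delta_{jL}$. Here $\ell_0=\prod_{i=1}^m(1-(iL)^{-2})\ge1/2$, while for $j\ne0$,
$$|\ell_j|\le\frac2L\,\frac{m!^2}{(m+j)!\,(m-j)!}\le\frac2L\,e^{-j^2/(2m)}.$$
Set
$$\sigma=\ell_0^{-1}\Big(\delta_1-\sum_{j\ne0}\ell_j\delta_{jL}\Big)+\eta\nu.$$
Then $\sigma-\eta\nu\equiv_m\delta_0$, and (2) shows that $\sigma\ge0$. ∎

**Proof of Lemma 4.** For a unit vector $u$, the variable $U=u\cdot(E_1-\mathbf 1)$ has mean zero, variance one and fourth moment at most $9$. Hölder's inequality gives $\mathbb E|U|\ge1/3$. Therefore
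$$1/6\le\mathbb EU_+\le1/12+\sqrt{\Pr(U\ge1/12)}.$$
With $c_0=1/288$, this yields $\Pr(U\ge c_0)\ge2c_0$.

Condition on $Z$, and suppose that $n=|Z|\in[\beta k/2,2\beta k]$. The Vapnik–Chervonenkis inequality says that, for $n$ above a constant multiple of $r$, the empirical frequencies of all halfspaces in $\mathbb R^r$ are accurate to $c_0$ with probability $1-e^{-\Omega(n)}$. On that event, every unit vector $u$ satisfies
$$\frac1{c_0}\sum_{y\in Z}(u\cdot E_y)_+\ge n(u\cdot\mathbf 1+c_0).$$
The left side is the support function of $\{\sum_{y\in Z}a_yE_y:0\le a_y\le1/c_0\}$. This set therefore contains the ball of radius $c_0n$ around $n\mathbf 1$.

Except with probability $k^2e^{-k}$, all entries of $E$ are at most $k$. For large $k$, the ball then contains $n\mathbf 1-k^{-3}\sum_{y\in Z}E_y$. Add $k^{-3}$ to the weights representing this point, and multiply by $\beta k/n$. The resulting weights show that $Z$ is good.

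Together with a Chernoff bound for $|Z|$, the joint failure probability is $e^{-\Omega(\beta k)}$. Markov's inequality over $E$ completes the proof. ∎

## B Proofs of Theorems

**Proof of Theorem 1.** The hypothesis implies $k\ge4rm\ge32$. Apply Lemma 2 with $M=k^4$ and $L=k$, and write $K=(K_1,\dots,K_m)$. For each class $y$, the lemma puts the origin in the convex hull of
$$\mathcal S_y=\{v_y\otimes K(w):0\le w\le M,\ w\equiv y \pmod k\}\subset\mathbb R^{rm}.$$

The colorful Carathéodory theorem [13] states the following. If each of $n+1$ sets in $\mathbb R^n$ contains the origin in its convex hull, then one point can be chosen from each set so that the chosen points also contain the origin in their convex hull. Hence any $rm+1$ classes have counts $n_y\equiv y\pmod k$ and probability weights $\pi_y$ with
$$\sum_y\pi_yv_y(d)K_j(n_y)=0\qquad(d\in[r],\ j\in[m]).\tag{3}$$
These counts are distinct, because their residues are.

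Give each class a budget $q(y)$. While at least $rm+1$ classes have positive budgets, apply (3) to $rm+1$ of them. Create a cell with $\mu_{c,y}=\vartheta\pi_y\delta_{n_y}$, taking $\vartheta$ as large as the budgets allow, and subtract these masses from the budgets.

Each cell exhausts a budget, so there are at most $k$ cells. At the end, at most $rm$ classes retain any budget, with total at most $1/4$.

Condition 1 of Lemma 1 holds by construction, and (3) gives condition 3 with $\Delta=0$. For condition 2, take $t_{c,y}=\frac12-(W-n_y)^2$ for the selected classes and $t_{c,y}=-\frac12$ for the others.

It remains to bound $\Gamma$. Summing (3) over $d$ gives $\sum_y\pi_y\delta_{n_y}\equiv_4\mathrm{Bin}$. So the standardized count $U$ in a cell has first three moments $0,1,0$ and fourth moment at most $3$. For every $u$, Cauchy–Schwarz gives
$$\Pr(U\ne u)\ge\frac{(\mathbb E(U-u)^2)^2}{\mathbb E(U-u)^4}\ge\frac{(1+u^2)^2}{3+6u^2+u^4}\ge\frac13.$$
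Thus every $\pi_y\le2/3$, and $\Gamma\ge\frac13\cdot\frac34=\frac14$. Since $\frac14-\frac1k\ge\frac16$, Lemma 1 finishes the proof. ∎

**Proof of Theorem 2.** *Calibration.* Fix $d$. Each update uses a test whose true correlation with $f_d-g_d$ exceeds $\tau$ in the chosen direction. It therefore reduces $\mathbb E(f_d-g_d)^2$ by at least $\tau^2$. The loop stops within $\tau^{-2}$ updates, and then every test has correlation at most $3\tau$ in absolute value.

Consider a bin $I$ with left endpoint $z\ge\eta$. The set $A=\{y:v_y(d)>z\}$ has at most $s$ elements. By B.1, the polynomial
$$P_A(x)=-\prod_{y\in A}(-w_y\cdot x)$$
is positive on classes in $A$ and negative on all others. Its absolute value lies in $[N^{-s},1]$. Thus $P_A\cdot(f_d-z)\ge N^{-s}|f_d-z|$. Its coefficients have $\ell_1$ norm at most $N^s$, so
$$N^{-s}\,\mathbb E\big[|f_d-z|;\,g_d\in I\big]\le\rho^2/2+\rho\Pr(g_d\in I).$$
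There are at most $2/\rho$ bins. Those with $z\ge\eta$ therefore contribute at most $2\rho N^s+\rho\le3\eta$ to $\mathbb E|f_d-g_d|$.

On the other bins, use $|f_d-g_d|\le(f_d-g_d)+2g_d$ and the constant monomial. They contribute at most $\rho+2(\eta+\rho)\le5\eta$. Hence $\mathbb E\|f-g\|_1\le8r\eta$, and
$$\Pr(\|g(X)-v_Y\|_1>\theta)\le\epsilon_0.\tag{4}$$

*Grouping.* By B.2, any two signatures differ by at least $N^{-2}$ in some coordinate. Their projections are therefore within $10\theta$ with probability at most $10N^{-3}$. With probability at least $1-5/N$, no pair is that close.

Assign to class $y$ the three histogram bins meeting $[\omega\cdot v_y-\theta,\ \omega\cdot v_y+\theta]$. Centers assigned to one class are within $2\theta$, while centers assigned to different classes are at least $7\theta$ apart. By (4), an unassigned bin has mass at most $\epsilon_0$ and is discarded. Every discarded bin has mass at most $3\epsilon_0$.

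The pooled error is thus at most $\epsilon_0+9k\epsilon_0\le80N^{-3}$. The error in any domain is at most $r$ times this, hence at most $1/(2N)$. Querying the joint frequencies of predicted labels and domains with tolerance $1/(2N^2)$ gives the marginals.

The numbers of tests, updates and histogram bins are all $N^{O(s)}$. Empirical averages over fresh samples simulate the queries within the stated resources, with additional failure probability at most $1/N$. ∎

**Proof of Theorem 3.** Take $k$ large. Write $p_d(y)=E_y(d)/S_d$, where the $E_y(d)$ are independent standard exponentials and $S_d=\sum_yE_y(d)$. With probability $1-o(1)$, all $S_d$ lie in $[k/2,2k]$ and $\max_yq(y)=O(k^{-1}\log k)$.

*Parameters.* Set
$$R=\max(r,k^{2/3}),\quad M=16k^{16},\quad L=\lceil3C(R/k)\sqrt M\rceil,\quad m=\Big\lfloor\frac M{L^2\log(4M)}\Big\rfloor.$$
Then $m=\Theta((k/R)^2/\log k)$ and $m\ge1$. Lemma 3 applies with $\eta=k^{-6}$ and gives $CR/k\le\beta\le1/2$. Note that $|\sigma|=1+\eta$ and $(1+\eta)^k\le2$.

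Let $b(Z)=\beta^{|Z|}(1-\beta)^{k-|Z|}$. By Lemma 4, we may assume that the sets that are not good have total $b$-mass $\varepsilon=e^{-\Omega(R)}$. Put $a_y(Z)=0$ on those sets, and let $\vartheta=1/1202$. We use one cell with $k$ centered counts, so $B=kM$. Superscripts below indicate the coordinates that a measure occupies.

*Overlapping classes.* First define
$$\mu_y^0=\frac{\vartheta q(y)}\beta\sum_{Z\ni y}b(Z)a_y(Z)\ \delta_0^{Z}\otimes\nu^{[k]\setminus Z}.$$
Under $\lambda^{\otimes k}$, the set $Z$ of zero counts has law $b$. Since $q(y)v_y(d)=E_y(d)/(rS_d)$, Lemma 4 gives
$$\sum_yv_y(d)\mu_y^0=\kappa_d\,\mathbb I[Z\text{ is good}]\,\lambda^{\otimes k},\qquad\kappa_d=\frac{\vartheta k}{rS_d}.\tag{5}$$
Here $\vartheta/2\le\sum_d\kappa_d\le2\vartheta$. The lift of $\lambda^{\otimes k}$ has no Fourier coefficients of degrees $1,\dots,m$. So the measures $\mu_y^0$ satisfy condition 3 of Lemma 1 with $\Delta=\varepsilon$.

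*Separating the classes.* In each term of $\mu_y^0$, replace $\delta_0$ by $\sigma-\eta\nu$ in every coordinate of $Z\setminus\{y\}$. This preserves the total mass and all Fourier coefficients of degree at most $m$. Expanding the products gives the signed measure
$$\frac{\vartheta q(y)}\beta\sum_{Z\ni y}h_y(Z)\ \delta_0^{\{y\}}\otimes\sigma^{Z\setminus\{y\}}\otimes\nu^{[k]\setminus Z},\tag{6}$$
where
$$h_y(Z)=\sum_{Z'\supseteq Z}(-\eta)^{|Z'\setminus Z|}\,b(Z')a_y(Z').$$
Because $\beta\le1/2$, we have $b(Z')\le b(Z)$ in this sum. Therefore
$$|h_y(Z)-b(Z)a_y(Z)|\le600\big((1+\eta)^k-1\big)b(Z)\le k^{-4}b(Z).\tag{7}$$
In particular, $h_y(Z)\ge0$ for good $Z$. Let $\mu_y$ be the nonnegative measure obtained by keeping only the good sets in (6). By (7), the removed terms have total variation at most $2\vartheta k^{-4}\varepsilon/\beta\le\varepsilon$, summed over all classes.

*Applying Lemma 1.* Condition 3 now holds with $\Delta=2\varepsilon$. On the support of $\mu_y$, count $y$ is zero and every other count is a nonzero integer. So $t_y=\frac12-z_y^2$ gives condition 2. For condition 1, (7) gives
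$$|\mu_y|\le\frac{\vartheta q(y)}\beta\cdot2\cdot601\sum_{Z\ni y}b(Z)=q(y).$$
Finally, by (5),
$$\Gamma\ge\frac\vartheta2(1-\varepsilon)-\varepsilon-\max_yq(y)\ge\frac1{4000}+\frac1k.$$
The cost is therefore at least $1/(4\varepsilon+2k^{-m})$. Since $R\ge(k/R)^2$, this is $\exp(\Omega((k/R)^2))$. ∎

## C Proofs of Corollaries

We use one elementary fact. Multiplying the coordinates of probability vectors by fixed positive numbers of bounded ratio, and then normalizing, changes $\ell_1$ distances by at most a constant factor.

**Proof of Corollary 1.** The lower bound is Theorem 1. For the upper bound, place $u_1,\dots,u_k$ at equal spacing in $[1,r]$, including the endpoints. Let
$$H_y(d)=(1-|u_y-d|)_+,\qquad p_d(y)=H_y(d)\Big/\sum_{y'}H_{y'}(d).$$
Each denominator is $\Theta(k/r)$, and each domain contains $O(k/r)$ classes. Since $\sum_dH_y(d)=1$, we have $q(y)=O(1/k)$. Since $\sum_d d\,H_y(d)=u_y$, distinct vectors $H_y$ are at $\ell_1$ distance $\Omega(1/k)$. The fact above gives B.2, and Theorem 2 applies. ∎

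**Proof of Corollary 2.** Put $a=\alpha/k\le1$. Write $p_d(y)=G_y(d)/S_d$, with independent $G_y(d)\sim\mathrm{Gamma}(a,1)$ and $S_d=\sum_yG_y(d)$. Let $R_y=\sum_dG_y(d)$.

Both $\alpha$ and $ar$ are at least $C\log k$. By Chernoff bounds, all $S_d$ and $R_y$ are within ten percent of their means, with probability $1-O(1/k)$. Then $1/(2k)\le q(y)\le2/k$, so Theorem 1 applies with $m=\lfloor k/(8r)\rfloor$.

The vectors $G_y/R_y$ are independent. The sum of the first $\lfloor r/2\rfloor$ coordinates of each has a Beta law with comparable parameters in $[1,k]$, and hence density $O(\sqrt k)$. With probability $1-O(1/k)$, these sums differ pairwise by at least $k^{-4}$. The fact above gives B.2.

Finally, $v_y(d)=G_y(d)/(S_d\,r\,q(y))\le G_y(d)$. For $t<1$, the gamma density gives
$$\Pr(G_y(d)>t)\le2a\,(1+\log(1/t)).$$
Take $t=N^{-10}$ and apply a Chernoff bound in each domain. The width is $O(\alpha\log k)$ with probability $1-O(1/k)$, and Theorem 2 gives the upper bound. ∎
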